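# An Optimal Linearization Method with Nonmonotone Adaptive Step-sizes for Pseudoconvex Minimax and Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the first-order complexity of globally minimizing the maximum of finitely many smooth pseudoconvex functions over a closed convex set. If the gradients are $L$-Lipschitz and a solution lies within distance $R$ of the starting point, then $O(1+LR^2/\varepsilon)$ evaluations of the components and their gradients give an $\varepsilon$-solution. The bound does not depend on the dimension, the number of components or the size of the gradients. Earlier dimension-free guarantees for this class are of order $\varepsilon^{-2}$. A nonmonotone step-size rule attains the new bound, up to an additive logarithm, without line search and without knowing $L$ or $R$. We prove a matching lower bound for all randomized methods in high dimension, and both bounds extend to every concave modulus of continuity of the gradients. For multiobjective problems, the same complexity holds uniformly over all Tchebycheff reference directions.

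## 1. Introduction

The finite minimax problem asks for a minimizer of $G=\max\{g_1,\dots,g_m\}$, where the components $g_i$ are smooth. Pseudoconvex components arise in generalized fractional programming and in the Tchebycheff scalarization of nonconvex multiobjective problems. Anh and Thang [1] proposed a version of Pshenichny's linearization method [2] in which a nonmonotone adaptive step-size replaces the line search. They studied its asymptotic behaviour for quasiconvex and pseudoconvex components and used it to trace Pareto fronts. Their work leads to two questions. How many gradient evaluations does a global solution cost? Can an adaptive method without line search achieve this cost?

For convex components, linearization needs $O(LR^2/\varepsilon)$ iterations, and acceleration reduces this to $O(\sqrt{LR^2/\varepsilon})$ [3]. Matsuda and Yamashita [4] recently obtained an $O(1/\varepsilon)$ bound without line search. These analyses use the fact that the linearizations lie below the components, which fails for pseudoconvex functions. A weighted sum of pseudoconvex functions need not even be quasiconvex, so passing to the Lagrangian loses the structure.

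For quasiconvex objectives, the standard tool is the normalized subgradient method of Nesterov [5] and Kiwiel [6]; see [7, 8] for later developments. It needs $O(M^2R^2/\varepsilon^2)$ iterations, where $M$ is a Lipschitz constant of $G$. Hazan, Levy and Shalev-Shwartz [9] obtained $O(LR^2/\varepsilon)$ for one smooth function without constraints. Their proof uses a ball of radius about $\sqrt{\varepsilon/L}$ inside the $\varepsilon$-sublevel set. At a kink of $G$, the largest such ball may have radius only about $\varepsilon/M$. For the same reason, the bounds for the distance-adaptive normalized method [10] contain an $\varepsilon^{-2}$ term when the gradient at the solution is nonzero. To our knowledge, no dimension-free bound of better order than $\varepsilon^{-2}$ was available for two or more general smooth pseudoconvex components without a growth condition.

We answer both questions. The complexity is $\Theta(LR^2/\varepsilon)$ for every $m$ (Theorems 3.6 and 3.7). Thus taking a maximum does not increase the number of evaluations, while passing from convex to pseudoconvex components squares it. The main observation is Lemma 2.1: if the gradient of a component turns between two points where that component is too large, then one of the two tangent hyperplanes is far from the solution. We use it to construct a deep separating hyperplane from three evaluations.

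Several ingredients come from earlier work. Our two subproblems are the trust-region linearization of Madsen [11] and the shortest-vector problem of Demyanov and Malozemov [12]. Obtaining a separating hyperplane at a trial point is the idea behind projection methods such as [13]. The step-size rule combines a homogenization of the variables with a bisection. For convex problems, related uses of these two devices appear in [14] and [15], respectively.

Section 2 contains the preliminaries. Section 3 presents the algorithm, its complexity and the lower bound. Section 4 treats multiobjective problems, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The norm is Euclidean, $B(x,r)$ is the closed ball, and $\widehat p=p/\|p\|$ for $p\ne0$. For a closed convex set $X$, we write $P_X$ for the projection and $N_X(y)$ for the normal cone at $y\in X$.

A continuously differentiable function $g$ is

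- *quasiconvex* if its sublevel sets are convex;
- *pseudoconvex* if $g(\xi)<g(\theta)$ implies $\langle\nabla g(\theta),\xi-\theta\rangle<0$.

Pseudoconvex functions are quasiconvex, and their critical points are global minimizers [16]. A quasiconvex function satisfies

$$
g(\xi)<g(\theta),\quad \nabla g(\theta)\neq0\quad\Longrightarrow\quad\langle\nabla g(\theta),\xi-\theta\rangle<0. \tag{1}
$$

Indeed, the weak inequality holds at all points near $\xi$, so it is strict at $\xi$.

### 2.2. Basic results

**Lemma 2.1.** *Let $g$ be continuously differentiable and quasiconvex, and let $\rho,\delta>0$. Suppose that a point $\theta^*$ satisfies*

$$
g(\theta^*+h)\le g(\theta^*)+\langle\nabla g(\theta^*),h\rangle+\delta\qquad\text{for }\|h\|\le\rho .
$$

*Let $y,z$ be points where $g>g(\theta^*)+\delta$ and $\nabla g\ne0$, and let $a_y,a_z$ be the normalized gradients there. Then $\langle a_y,y-\theta^*\rangle$ and $\langle a_z,z-\theta^*\rangle$ are positive, and*

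$$
\langle a_y,y-\theta^*\rangle+\langle a_z,z-\theta^*\rangle\ge\frac\rho2\|a_y-a_z\|. \tag{2}
$$

*Proof.* Choose a unit vector $b$ such that $\nabla g(\theta^*)$ is a nonnegative multiple of $b$. Put $h=\rho(a_y-b)/\|a_y-b\|$, or $h=0$ if $a_y=b$. Since $a_y$ and $b$ are unit vectors,

$$
\langle a_y,h\rangle=-\langle b,h\rangle=\frac\rho2\|a_y-b\|.
$$

Hence $g(\theta^*+h)\le g(\theta^*)+\delta<g(y)$, and (1) gives $\langle a_y,y-\theta^*\rangle>\frac\rho2\|a_y-b\|$. The same holds at $z$. Add the two inequalities and apply the triangle inequality. ∎

The gradient at $\theta^*$, which may be arbitrarily large, does not appear in (2).

**Lemma 2.2.** *If $\langle p,q\rangle\le\frac12\|p\|\|q\|$, then $\max\{\|p\|,\|p+q\|\}\le2\|p-q\|$.*

*Proof.* Let $s=\|p\|^2+\|q\|^2$. Then $2\langle p,q\rangle\le s/2$, so $\|p-q\|^2\ge s/2$ and $\|p+q\|^2\le3s/2$. Also $\|p\|^2\le s$. ∎

## 3. A Linearization Algorithm with Nonmonotone Adaptive Step-sizes for Problem (MP)

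### 3.1. Minimax problem

Let $X\subseteq\mathbb R^n$ be a known closed convex set and let $\theta^0\in X$. We consider

$$
G^*=\min_{\theta\in X}G(\theta),\qquad G(\theta)=\max_{1\le i\le m}g_i(\theta). \tag{MP}
$$

An *$\varepsilon$-solution* is a point $y\in X$ with $G(y)\le G^*+\varepsilon$. A *query* returns the values and gradients of all components at one point, which is the information used by a linearization step in [1, 2]. We count queries and assume that the convex subproblems below are solved exactly. Throughout, $\delta=\varepsilon/4$.

**Assumption 3.1.**

- **(A1)** Each $g_i$ is continuously differentiable and quasiconvex on $\mathbb R^n$.
- **(A2)** Problem (MP) has a solution $\theta^*\in B(\theta^0,R)$, where $R>0$.
- **(A3)** The number $\rho\in(0,R]$ satisfies $\|\nabla g_i(x)-\nabla g_i(x')\|\le\delta/\rho$ for all $i$ and all $x,x'\in B(\theta^0,3R)$ with $\|x-x'\|\le\rho$.

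By uniform continuity, a number $\rho$ as in (A3) always exists. For $L$-Lipschitz gradients one may take $\rho=\min\{R,\sqrt{\varepsilon/(4L)}\}$. The algorithm is given neither $R$ nor $\rho$.

### 3.2. The nonmonotone adaptive algorithm

The first procedure uses at most three queries. It returns a vector $a$ and a flag $\chi\in\{0,1\}$.

---

**Algorithm 1.** Direction at a point $x\in\mathbb R^n$ for a step-size $\alpha>0$

1. If $\operatorname{dist}(x,X)\ge2\alpha$, return $\big((x-P_Xx)/\|x-P_Xx\|,\ 0\big)$.

2. Query $x$ and put $\ell_i(y)=g_i(x)+\langle\nabla g_i(x),y-x\rangle$. Solve
$$
\min_{y,\beta}\ \beta\quad\text{s.t.}\quad \ell_i(y)\le\beta\ \ (1\le i\le m),\qquad y\in X\cap B(x,2\alpha). \tag{SP}
$$
Take multipliers $u\ge0$, $\nu\in N_X(y)$ and $\lambda\ge0$ with
$$
\sum_iu_i=1,\qquad \sum_iu_i\nabla g_i(x)+\nu=\lambda(x-y),\qquad\lambda\|x-y\|=2\alpha\lambda, \tag{3}
$$
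such that the constraints indexed by $S=\{i:u_i>0\}$ are active.

3. Query and record $y$. If $|g_i(y)-\ell_i(y)|>\delta$ for some $i$, return $(0,1)$.

4. Put $p=\sum_{i\in S}u_i\nabla g_i(y)+\nu$. If $\langle\widehat p,x-y\rangle\ge\alpha$, return $(\widehat p,0)$.

5. Find the shortest vector $q$ in
$$
C=\operatorname{conv}\{\nabla g_i(y):i\in S\}+\mathbb R_+\nu .
$$
Write $q=\sum_{i\in S'}u_i'\nabla g_i(y)+\nu'$, where $S'\subseteq S$, the weights $u_i'$ are positive with sum one, and $\nu'\in\mathbb R_+\nu$. Query $z=y-6\alpha\widehat q$. If $g_i(z)<g_i(y)-\delta$ for some $i\in S'$, return $(0,1)$.

6. Put
$$
q'=\sum_{i\in S'}u_i'\frac{\|\nabla g_i(y)\|}{\|\nabla g_i(z)\|}\nabla g_i(z)+\nu'.
$$
If $\langle\widehat{q'},x-z\rangle\ge\alpha$, return $(\widehat{q'},0)$. Otherwise return $\Big(\dfrac{q+q'}{2\|q-q'\|},\,1\Big)$.

The call is aborted if $p$, $q$, $q'$, or a gradient used in Step 4 or Step 6 is zero.

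---

The multipliers in (3) exist because, after Step 1, the interior of $B(x,2\alpha)$ meets $X$.

The outer method works with the inverse step-size $t=1/\alpha$ and the scaled position $w=t(x-\theta^0)$. It stores two affine functions $\phi_k,\psi_k$ of $w$, which serve as lower and upper estimates of a suitable $t$.

---

**Algorithm 2.** Nonmonotone adaptive method for (MP)

**Input:** $\theta^0$, $\varepsilon$, an initial step-size $\alpha_0>0$ and an iteration count $N$.

Set $w_0=0$, $\phi_0\equiv0$ and $\psi_0\equiv2/\alpha_0$. For $k=0,\dots,N-1$:

1. Compute
$$
t_k^-=\phi_k(w_k)-\tfrac12\|\nabla\phi_k\|,\qquad t_k^+=\psi_k(w_k)+\tfrac12\|\nabla\psi_k\|,
$$
and put $t_k=(t_k^-+t_k^+)/2$ and $W_k=t_k^+-t_k^-$.

2. If $t_k\le0$, set $\phi_{k+1}\equiv0$ and $\psi_{k+1}=\psi_k$, and go to Step 5.

3. Put $\alpha_k=1/t_k$ and $\theta^k=\theta^0+\alpha_kw_k$. Let $(a_k,\chi_k)$ be the output of Algorithm 1 at $(\theta^k,\alpha_k)$. Define
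$$
e_k(w)=1+\langle a_k,w-w_k\rangle,\qquad c_k=\alpha_k\big(\langle a_k,w_k\rangle+6\chi_k-1\big).
$$

4. Update one of the two functions and keep the other:
$$
\phi_{k+1}=t_k+\frac{\phi_k-t_k+W_ke_k}{1+W_kc_k}\quad\text{if }c_k\ge0,\qquad
\psi_{k+1}=t_k+\frac{\psi_k-t_k-W_ke_k}{1-W_kc_k}\quad\text{if }c_k<0.
$$

5. Let $w_{k+1}$ be the projection of $w_k$ onto $\{w:\phi_{k+1}(w)\le\psi_{k+1}(w)\}$.

Stop early if a call is aborted or the set in Step 5 is empty.

**Output:** the recorded point $y$ with the least value of $G$.

---

Each iteration makes at most one call to Algorithm 1 and $O(n)$ further operations. The step-size $\alpha_k$ can both increase and decrease.

The *restarted method* takes an arbitrary number $\alpha_{\rm in}>0$. It runs Algorithm 2 from $\theta^0$ with $N=1,2,4,\dots$ and $\alpha_0=\alpha_{\rm in}e^{-N/8}$, and it keeps the best output.

### 3.3. Convergence of the algorithm

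For the analysis, we divide the calls to Algorithm 1 into three kinds. A call is

- *successful* if it reaches Step 4 and $g_i(y)\le g_i(\theta^*)+2\delta$ for some $i\in S$;
- *degenerate* if it is not successful and a gradient used in Step 4 or Step 6 is zero;
- *regular* otherwise.

In a call that is not successful, the points at which these gradients are taken satisfy

$$
g_i(y)>g_i(\theta^*)+2\delta\quad(i\in S),\qquad g_i(z)>g_i(\theta^*)+\delta\quad(i\in S'). \tag{4}
$$

The second inequality follows from the first and the test in Step 5. In particular, degenerate calls do not occur for pseudoconvex components.

Put $\bar\alpha=\rho/24$.

**Lemma 3.2.** *Consider a regular call at $(x,\alpha)$. If $\alpha\le\rho/20$, assume that $\|x-\theta^0\|\le12R/5$. Then the call is not aborted, $\|a\|\le1$, and*

$$
\langle a,x-\theta^*\rangle\ge\alpha+6\chi(\bar\alpha-\alpha). \tag{5}
$$

*Proof.* The right side of (5) is $\alpha$ if $\chi=0$ and $\rho/4-5\alpha$ if $\chi=1$. By (A3), each $g_i$ satisfies the hypothesis of Lemma 2.1 at $\theta^*$.

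*The call is not aborted.* Suppose that it reaches Step 4. By (4) and Lemma 2.1, $\langle\nabla g_i(y),y-\theta^*\rangle>0$ for $i\in S$. Also $\langle\nu,y-\theta^*\rangle\ge0$. Hence

$$
\langle c,y-\theta^*\rangle>0\qquad\text{for all }c\in C, \tag{6}
$$

so $p$ and $q$ are nonzero.

Since $q$ is the shortest vector of $C$, we have $\langle\nabla g_i(y),q\rangle\ge\|q\|^2$ for $i\in S$ and $\langle\nu,q\rangle\ge0$. Taking the inner product of $q$ with its representation in Step 5 therefore gives

$$
\langle\nabla g_i(y),q\rangle=\|q\|^2\quad(i\in S'),\qquad\langle\nu',q\rangle=0. \tag{7}
$$

Thus $\langle\nu',z-\theta^*\rangle=\langle\nu',y-\theta^*\rangle\ge0$. If Step 6 is reached, (4) and Lemma 2.1 now give

$$
\langle q',z-\theta^*\rangle>0, \tag{8}
$$

so $q'\ne0$.

*Returns with $\chi=0$.* In Step 1, the projection inequality gives $\langle a,x-\theta^*\rangle\ge\operatorname{dist}(x,X)\ge2\alpha$. In Steps 4 and 6, inequality (5) follows from the test together with (6) and (8), respectively.

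*Returns in Steps 3 and 5.* Here $a=0$ and $\chi=1$, so it suffices to show that these returns cannot occur when $\alpha\le\rho/20$. In that case $x,y,z\in B(\theta^0,3R)$, because $8\alpha\le2R/5$. By (A3),

$$
|g_i(y)-\ell_i(y)|\le2\alpha\delta/\rho<\delta ,
$$

so there is no return in Step 3.

Suppose that Step 5 is reached, and let $p_0=\lambda(x-y)$. By (3) and (A3), $\|p-p_0\|\le\delta/\rho$. The test in Step 4 has failed, so

$$
\langle p,p_0\rangle\le\lambda\alpha\|p\|=\tfrac12\|p\|\|p_0\|.
$$

Lemma 2.2 yields $\|q\|\le\|p\|\le2\delta/\rho$. For $i\in S'$, it follows from (7) and (A3) that

$$
g_i(z)\ge g_i(y)-6\alpha\|q\|-\frac{6\alpha\delta}{\rho}\ge g_i(y)-\frac{18\alpha\delta}{\rho}>g_i(y)-\delta .
$$

So there is no return in Step 5.

*The second return in Step 6.* Here

$$
6\alpha\langle\widehat{q'},\widehat q\rangle=\langle\widehat{q'},x-z\rangle-\langle\widehat{q'},x-y\rangle<3\alpha .
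$$

Therefore $q\ne q'$, and Lemma 2.2 gives $\|q+q'\|\le2\|q-q'\|$. In particular $\|a\|\le1$.

Apply (2) to each $g_i$ with $i\in S'$, multiply by $u_i'\|\nabla g_i(y)\|$, and sum. Add the nonnegative terms involving $\nu'$ on the left and use the triangle inequality on the right. This gives

$$
\langle q,y-\theta^*\rangle+\langle q',z-\theta^*\rangle\ge\frac\rho2\|q-q'\|.
$$

Moreover,

$$
\langle q+q',x-y\rangle\ge-4\alpha\|q-q'\|,\qquad
\langle q',y-z\rangle\ge6\alpha\langle q'-q,\widehat q\rangle\ge-6\alpha\|q-q'\|.
$$

The sum of the last three inequalities is

$$
\langle q+q',x-\theta^*\rangle\ge(\rho/2-10\alpha)\|q-q'\|.
$$

Dividing by $2\|q-q'\|$ proves (5). ∎

If $\rho$ is known, Lemma 3.2 already gives the upper bound. Starting from $\theta^0$, use the constant step-size $\bar\alpha$ and the update $x\leftarrow x-\bar\alpha a$. Each regular call decreases $\|x-\theta^*\|^2$ by at least $\bar\alpha^2$, so at most $576R^2/\rho^2$ regular calls precede the first call of another kind.

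The next two lemmas remove the need to know $\rho$. Write

$$
\Delta=\theta^*-\theta^0,\qquad\bar t=1/\bar\alpha,\qquad D=\bar tR=24R/\rho,\qquad s_k=\|w_{k+1}-w_k\|.
$$

**Lemma 3.3.** *Let $\alpha_0\le\bar\alpha$, and suppose that every call made by Algorithm 2 is regular. Then all $N$ iterations are completed, and for $0\le k\le N$,*

$$
\phi_k(t\Delta)\le t\le\psi_k(t\Delta)\qquad\text{for all }t\in[\bar t,2\bar t], \tag{9}
$$

$$
\|w_k-\bar t\Delta\|^2+\sum_{j<k}s_j^2\le D^2. \tag{10}
$$

*Proof.* Both statements hold for $k=0$. Assume them for some $k<N$. By construction $\phi_k(w_k)\le\psi_k(w_k)$, so $W_k\ge0$. If $t_k\le0$, then (9) is clearly preserved.

Let $t_k>0$. By (10), $\|w_k\|\le2D$. If $\alpha_k\le\rho/20$, then $\|\theta^k-\theta^0\|\le12R/5$, so Lemma 3.2 applies in all cases. Fix $t\in[\bar t,2\bar t]$. Since $\bar\alpha\ge1/t$, inequality (5) gives

$$
\langle a_k,\alpha_kw_k-\Delta\rangle\ge\alpha_k+6\chi_k(1/t-\alpha_k).
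$$

Multiply by $t$ and use $\alpha_kt=1+\alpha_k(t-t_k)$. After rearranging,

$$
e_k(t\Delta)\le c_k(t-t_k).
$$

Together with (9), this yields

$$
(\phi_k-t_k+W_ke_k)(t\Delta)\le(1+W_kc_k)(t-t_k),
$$

$$
(\psi_k-t_k-W_ke_k)(t\Delta)\ge(1-W_kc_k)(t-t_k).
$$

The denominator used in Step 4 is at least one, so (9) holds for $k+1$.

In both cases the set in Step 5 is closed, convex and contains $\bar t\Delta$. Hence $\|w_{k+1}-\bar t\Delta\|^2\le\|w_k-\bar t\Delta\|^2-s_k^2$, which gives (10) for $k+1$. ∎

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3,*

$$
N\le(144R/\rho)^2+4\ln(8R/\alpha_0).
$$

*Proof.* Let $\Sigma_k=\|\nabla\phi_k\|+\|\nabla\psi_k\|$, so that

$$
W_k=(\psi_k-\phi_k)(w_k)+\tfrac12\Sigma_k .
$$

We use this formula for $k=N$ as well. Its first term is nonnegative, so $\Sigma_k\le2W_k$. Since $\|a_k\|\le1$, each update satisfies $\Sigma_{k+1}\le\Sigma_k+W_k\le3W_k$.

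*An upper bound on $W_N$.* On the ball $B(w_k,1/2)$, the minimum of $\phi_k$ is $t_k-W_k/2$, the maximum of $\psi_k$ is $t_k+W_k/2$, and $e_k\ge1/2$. So an update of $\phi_k$, in Step 2 or Step 4, gives $\phi_{k+1}\ge t_k$ on this ball. An update of $\psi_k$ gives $\psi_{k+1}\le t_k$ on it. In either case,

$$
(\psi_{k+1}-\phi_{k+1})(w_k)+\tfrac12\Sigma_{k+1}\le\tfrac12W_k .
$$

Moving from $w_k$ to $w_{k+1}$ changes the left side by at most $\Sigma_{k+1}s_k$. Hence

$$
W_{k+1}\le\big(\tfrac12+3s_k\big)W_k\le e^{3s_k-1/2}\,W_k .
$$

By (10), $3\sum_{k<N}s_k\le3D\sqrt N\le9D^2+N/4$. Therefore

$$
W_N\le\frac2{\alpha_0}\,e^{9D^2-N/4}.
$$

*A lower bound on $W_N$.* By (10), both $\bar t\Delta$ and $2\bar t\Delta$ lie within $2D$ of $w_N$. Using (9) at both ends of the interval,

$$
\bar t\le\psi_N(2\bar t\Delta)-\phi_N(\bar t\Delta)\le(\psi_N-\phi_N)(w_N)+2D\Sigma_N\le4DW_N .
$$

Thus $W_N\ge1/(4R)$. The two bounds give $N\le36D^2+4\ln(8R/\alpha_0)$. ∎

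Define

$$
N^*=2(145R/\rho)^2+8\,|\ln(R/\alpha_{\rm in})|. \tag{11}
$$

**Theorem 3.5 (quasiconvex case).** *Under Assumption 3.1, within $12N^*$ queries the restarted method either records an $\varepsilon$-solution of (MP), or queries a point $\xi$ with $\nabla g_i(\xi)=0$ and $g_i(\xi)>G^*$ for some $i$.*

*Proof.* Consider the first run with $N\ge N^*$. It ends after fewer than $4N^*$ iterations in total, hence after fewer than $12N^*$ queries. Since $R\ge\rho$, definition (11) gives

$$
N\ge8\ln(24\alpha_{\rm in}/\rho),\qquad N>2(144R/\rho)^2+8\ln(8R/\alpha_{\rm in}).
$$

For $\alpha_0=\alpha_{\rm in}e^{-N/8}$, the first inequality says that $\alpha_0\le\bar\alpha$. The second says that $N$ exceeds the bound of Lemma 3.4. So some call in this run is successful or degenerate.

That call passes the test in Step 3. For $i\in S$ it follows that

$$
G(y)\le\beta+\delta=\ell_i(y)+\delta\le g_i(y)+2\delta .
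$$

If the call is successful, then $G(y)\le G^*+4\delta=G^*+\varepsilon$. If it is degenerate, then $\nabla g_i(\xi)=0$ at a point $\xi\in\{y,z\}$ with $g_i(\xi)\ge G(y)-3\delta$. In that case either $y$ is an $\varepsilon$-solution or $g_i(\xi)>G^*$. ∎

The second alternative cannot be removed for general quasiconvex functions (Example 5.3). For pseudoconvex functions it is impossible, since $\xi$ would minimize $g_i$ while $g_i(\theta^*)\le G^*$. We obtain the main upper bound.

**Theorem 3.6 (pseudoconvex case).** *Under Assumption 3.1, suppose that the components are pseudoconvex. Then the restarted method records an $\varepsilon$-solution within $12N^*$ queries. If the gradients are $L$-Lipschitz on $B(\theta^0,3R)$, this number is*

$$
O\Big(1+\frac{LR^2}{\varepsilon}+\Big|\ln\frac R{\alpha_{\rm in}}\Big|\Big).
$$

*If they are Hölder continuous with exponent $\mu\in(0,1]$ and constant $L$, the middle term becomes $R^2(L/\varepsilon)^{2/(1+\mu)}$. The implied constants are absolute.*

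*Proof.* Apply Theorem 3.5. For the last two statements, take $\rho=\min\{R,(\varepsilon/(4L))^{1/(1+\mu)}\}$. ∎

### 3.4. Optimality of the algorithm

We show that order $R^2/\rho^2$ queries are necessary, even if all parameters are known. It suffices to treat $m=1$, since a component can be repeated. The construction starts from the hard function of Nemirovski and Yudin [17], smoothed locally as in [18] and randomly rotated as in [19]. We make it almost flat and add a well that preserves its level sets.

**Theorem 3.7.** *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, let $\rho\,\omega(\rho)=\varepsilon/4$, and suppose that $T=\lfloor(R/(144\rho))^2\rfloor\ge4$. Let $n$ be sufficiently large. For every randomized method making fewer than $T$ queries, there is a pseudoconvex function $g$ on $\mathbb R^n$ such that:*

1. *$g$ has a minimizer in $B(\theta^0,R)$;*
2. *$\|\nabla g(x)-\nabla g(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$, so that (A3) holds;*
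3. *the method outputs an $\varepsilon$-solution with probability at most $1/3$.*

*In particular, $\omega(s)=Ls$ gives the lower bound $\Omega(LR^2/\varepsilon)$.*

*Proof.* By translation and scaling, assume that $\theta^0=0$ and $R=1$. Put

$$
\sigma=T^{-1/2},\qquad\gamma=\frac{\sigma}{8T},\qquad r=\frac\sigma4 .
$$

Then $r\ge36\rho$, so $r\,\omega(r)\ge9\varepsilon$. For orthonormal vectors $b_1,\dots,b_T$, let $\theta^*=-\sigma\sum_jb_j$, which has norm one. Define

$$
H_k(x)=\max\Big\{2\|x\|-3,\ \max_{j\le k}\big(\langle b_j,x\rangle-j\gamma\big)\Big\},\qquad
Q(x)=\frac\sigma{20}\|x-\theta^*\|-\frac\sigma2,
$$

and $H=\max\{H_T,Q\}$. Let $F_k$ and $F$ be the convolutions of $H_k$ and $H$ with a fixed smooth radial probability density supported in $B(0,\gamma/8)$. For a small $\eta>0$, set

$$
g(x)=\eta F(x)-\varepsilon\Big(1-\frac{\|x-\theta^*\|^2}{r^2}\Big)_+^2. \tag{12}
$$

*Pseudoconvexity.* On $B(\theta^*,2r)$ we have $\langle b_j,x\rangle\le-\sigma/2$ and $2\|x\|-3\le\sigma-1\le-\sigma/2$. Hence $H=Q$ there. The mollified norm is radial and strictly convex for $n\ge2$. So, on $B(\theta^*,r)$, the convex function $F$ is a strictly increasing function of $\|x-\theta^*\|$. By convexity, its values outside this ball exceed its value on the boundary.

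It follows that $g(x')<g(x)$ if and only if $F(x')<F(x)$. Also, $\nabla g(x)$ is a positive multiple of $\nabla F(x)$ for $x\ne\theta^*$. Since $F$ is convex, $g$ is pseudoconvex. Its minimizer is $\theta^*$, and $g>g(\theta^*)+\varepsilon$ outside $B(\theta^*,r)$.

*Smoothness.* The gradient of the second term in (12) has norm at most $4\varepsilon/r$ and is $8\varepsilon/r^2$-Lipschitz. Since $H$ is 2-Lipschitz, the gradient and Hessian of $F$ have bounds independent of the $b_j$. We can therefore fix $\eta$, independently of the $b_j$, so that for $s=\|x-x'\|$,

$$
\|\nabla g(x)-\nabla g(x')\|\le\frac{9\varepsilon}r\min\Big\{\frac sr,1\Big\}\le\omega(r)\min\Big\{\frac sr,1\Big\}\le\omega(s).
$$

*Information in a query.* For $k\le T$, say that $x$ has property $(P_k)$ if either $\|x\|>4$, or $|\langle b_j,x\rangle|\le\gamma/4$ for all $j\ge k$. We claim that then $H=H_k$ on $B(x,\gamma/4)$.

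Let $x'$ lie in this ball. If $\|x'\|\ge3$, both functions equal $2\|x'\|-3$. Otherwise $\|x\|\le4$, and so $|\langle b_j,x'\rangle|\le\gamma/2$ for $j\ge k$. The $k$-th affine term then dominates all later ones. It is at least $-\sigma/4$, whereas $Q(x')\le-3\sigma/10$. This proves the claim.

Property $(P_k)$ also implies $\|x-\theta^*\|>r$, because either $\|x\|>4$ or $\langle b_T,x-\theta^*\rangle\ge\sigma-\gamma/4$. Hence $x$ is not an $\varepsilon$-solution, and $g=\eta F_k$ near $x$.

*Random choice.* Draw $(b_1,\dots,b_T)$ uniformly among orthonormal systems and fix the random seed of the method. Count its output as a last query, and pad the run to $T$ queries. Let $x_1,\dots,x_T$ be the points it produces when the $k$-th query is answered using $\eta F_k$. Then $x_k$ depends only on $b_1,\dots,b_{k-1}$.

Given these vectors, each $b_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,

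$$
\Pr\big(\|x_k\|\le4,\ |\langle b_j,x_k\rangle|>\gamma/4\big)\le\frac{256}{\gamma^2(n-T)} .
$$

For $n\ge T+768T^2/\gamma^2$, a union bound shows that, with probability at least $2/3$, every $x_k$ has property $(P_k)$. On this event, by induction, the run on $g$ coincides with the simulated run and contains no $\varepsilon$-solution. Averaging over the seed gives a fixed system $(b_j)$ for which the success probability is at most $1/3$. ∎

## 4. Multiobjective Optimization Problem

### 4.1. Notations

Consider

$$
\min_{\theta\in X}\ g(\theta)=(g_1(\theta),\dots,g_m(\theta)). \tag{MOP}
$$

Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. A point $y\in X$ is *$\varepsilon$-weakly efficient* if no $\theta\in X$ satisfies $g(\theta)<g(y)-\varepsilon\mathbf1$.

### 4.2. Tchebycheff scalarization

For a translation vector $v$ and a reference direction $d>0$, the reference-based approach of [1] solves

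$$
\tau^*=\min_{\theta\in X}\max_i\frac{g_i(\theta)-v_i}{d_i}. \tag{13}
$$

A direct application of Theorem 3.6 involves the constant $L/\min_id_i$, which is unbounded as $d$ approaches the boundary of the simplex. We avoid this by measuring the error in the units of the original objectives.

### 4.3. Nonmonotone adaptive algorithm

---

**Algorithm 3.** Reference-based method for (MOP)

Run the restarted method on $g_1,\dots,g_m$ with two changes.

1. Replace (SP) by
$$
\min_{y,\tau}\ \tau\quad\text{s.t.}\quad\ell_i(y)\le v_i+\tau d_i+3\delta\ \ (1\le i\le m),\qquad y\in X\cap B(x,2\alpha).
$$
Its multipliers satisfy $\sum_iu_id_i=1$. Divide $(u,\nu,\lambda)$ by $\sum_iu_i$, so that (3) holds.

2. Output the recorded point with the least value of $\Phi(y)=\max_i\,(g_i(y)-v_i-\varepsilon)/d_i$.

---

### 4.4. Convergence of the algorithm

**Theorem 4.1.** *Let the components be pseudoconvex, let (13) have a solution $\theta^*\in B(\theta^0,R)$, and let (A3) hold. After $12N^*$ queries, the output $y$ of Algorithm 3 is $\varepsilon$-weakly efficient and satisfies*

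$$
g(y)\le v+\tau^*d+\varepsilon\mathbf1. \tag{14}
$$

*For given $R$ and $\rho$, the number of queries is independent of $v$, $d$, $m$ and $n$.*

*Proof.* Lemmas 3.2–3.4 use only the following facts about $\theta^*$ and the subproblem: $\theta^*\in X\cap B(\theta^0,R)$, $y\in X\cap B(x,2\alpha)$, and (3). They therefore apply here. As in Theorem 3.5, some call within $12N^*$ queries is not regular. By pseudoconvexity it is successful.

Let $(y,\tau)$ solve the subproblem of that call. For some $i\in S$,

$$
v_i+\tau d_i+3\delta=\ell_i(y)\le g_i(y)+\delta\le g_i(\theta^*)+3\delta\le v_i+\tau^*d_i+3\delta .
$$

Thus $\tau\le\tau^*$. For every $j$ we get $g_j(y)\le\ell_j(y)+\delta\le v_j+\tau^*d_j+\varepsilon$, that is, $\Phi(y)\le\tau^*$. The output satisfies the same inequality, which is (14).

Finally, a feasible $\theta$ with $g(\theta)<g(y)-\varepsilon\mathbf1$ would satisfy $g(\theta)<v+\tau^*d$. This contradicts the definition of $\tau^*$. ∎

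Since the bound is uniform in $d$, the Das–Dennis lattice [20] used in [1] gives a guarantee for the whole Pareto front.

**Corollary 4.2.** *Let the components be pseudoconvex, let (A3) hold, and let $X\subseteq B(\theta^0,R)$. Suppose that $g>v$ and $\sum_i(g_i-v_i)\le V$ on $X$. Fix an integer $K\ge m+2V/\varepsilon$. Run Algorithm 3, with $12N^*$ queries, for each vector $d$ of positive integers with sum $K$. Then all outputs are $\varepsilon$-weakly efficient, and for every $\theta\in X$ some output $y$ satisfies $g(y)\le g(\theta)+2\varepsilon\mathbf1$.*

*Proof.* Since $X$ is compact, Theorem 4.1 applies to every $d$. Given $\theta\in X$, put

$$
\tau=\frac{\sum_i(g_i(\theta)-v_i)}{K-m}\le\frac\varepsilon2,\qquad\zeta_i=\frac{g_i(\theta)-v_i}\tau .
$$

The numbers $\lceil\zeta_i\rceil$ are positive and have sum between $K-m$ and $K$. Adding one to some of them gives a vector $d$ with sum $K$ and $\zeta_i\le d_i\le\zeta_i+2$. Then

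$$
g(\theta)\le v+\tau d\le g(\theta)+\varepsilon\mathbf1 .
$$

The first inequality gives $\tau^*\le\tau$, and (14) completes the proof. ∎

## 5. Examples

The following examples are analytical. We report no numerical experiments.

**Example 5.1.** One of the test problems in [1] has the components

$$
g_{1,2}(\theta)=1-\exp(-\|\theta\mp c\|^2),\qquad c=(1/n,\dots,1/n).
$$

They are pseudoconvex with 2-Lipschitz gradients, and the minimax solution is $0$. Start at distance $R\ge4$ from it and let $\varepsilon\le1/3$.

As long as $\|\theta\|\ge R-1$, the gap $G(\theta)-G^*$ exceeds $1/3$ and both gradients have norm at most $2Re^{-(R-2)^2}$. Each step of the method in [1] is a bounded multiple of a convex combination of these gradients. That method therefore needs $e^{\Omega(R^2)}$ iterations. With $\alpha_{\rm in}=1$, Theorem 3.6 gives $O(R^2/\varepsilon)$ queries.

**Example 5.2.** In generalized fractional programming, $g_i=f_i/h_i$, where $f_i\ge0$ is convex and $h_i>0$ is concave. If both are continuously differentiable on an open convex set $U$, then $g_i$ is pseudoconvex on $U$ [16].

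Suppose that $U$ contains $X_\rho=X+B(0,\rho)$ and that (A3) holds for points of $X_\rho$. Let Algorithm 1 return $(0,1)$ whenever a point to be queried lies outside $U$. Every such point is within $6\alpha$ of $X$, so this return cannot occur for $\alpha\le\rho/20$. Lemma 3.2 remains valid, and so do Theorems 3.6 and 4.1.

**Example 5.3.** Take $\eta=0$ in (12). The resulting function is quasiconvex, has a Lipschitz gradient, and is constant outside $B(\theta^*,r)$, where $r\le1/8$. If $\theta^*$ is uniform on the unit sphere, a fixed point lies in this ball with probability $e^{-\Omega(n)}$. Every method then needs exponentially many queries. A dimension-free result for quasiconvex functions must therefore make an exception for critical points, as Theorem 3.5 does.

## 6. Conclusion

The dimension-free first-order complexity of the pseudoconvex finite minimax problem is $\Theta(LR^2/\varepsilon)$ for Lipschitz gradients, and $\Theta(R^2/\rho^2)$ for a general concave modulus of continuity. A linearization method with three queries per iteration and a nonmonotone step-size attains it up to an additive logarithm, given only the target accuracy. The same bound holds for each reference direction of a pseudoconvex multiobjective problem.

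The numerical constants are large, and we have not tried to optimize them. The guarantees concern the best recorded point, and a certified stopping time requires bounds on $R$ and $\rho$. It remains open whether the target accuracy can be removed from the input without loss, and how many queries can be shared between different reference directions.
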